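# The Exact Price of Real-Time Ad Delivery with Independent Supplies

Claude

*Autonomous unpublished manuscript*

Consider a publisher that must assign divisible impressions to ad campaigns as they arrive. The total supplies of its viewer segments are independent, with known finitely supported distributions, and the arrival order is arbitrary. We determine the fraction of the expected hindsight optimum that the publisher can guarantee. For revenue with arbitrary bids and budgets, it is exactly $1-e^{-\gamma}/2=0.7192\ldots$, where $\gamma$ is Euler's constant. The guarantee is attained by giving each segment a fixed slate that never reacts to other segments, and no real-time policy has a better worst-case ratio. Fixed slates are likewise worst-case optimal for each continuous, concave, nondecreasing payoff function of weighted delivery that vanishes at zero. These results rest on a sharp convex-order inequality for sums of conditional expectations. We also treat independent supplies known only to be symmetric and within a fraction $\rho$ of their means. When the policy and the benchmark are each evaluated by worst-case expectation, the exact ratio is $1-\rho/(2+2\rho)$, and slates with two tiers attain it.

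*Key words*: display advertising, ad delivery planning, prophet inequality, convex order, distributionally robust optimization

## 1. Introduction

A publisher learns how much traffic it had only after the traffic has gone. With hindsight, it would have given each shared impression to a campaign whose other sources turned out to be weak. In real time it must guess. This paper computes the worst-case cost of guessing.

### 1.1. The Current Practice

Large publishers commonly separate planning from serving. A planning model converts supply forecasts into shares of each viewer segment, and a simple server follows those shares.

Shen et al. (2021) develop this approach for guaranteed contracts and budgeted spot campaigns together. They model only the *total* supply of each segment over the period. These totals are independent, symmetric and confined to intervals, and no stationarity is imposed on arrivals. Each segment is served from its own slate of ads.

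### 1.2. Questions Raised by the Current Practice

The error bounds of Shen et al. compare one planning model with another. They do not measure the cost of committing to a plan at all. That cost is visible in their experiments, where a simple adjustment during serving increases revenue.

Two questions follow. First, how close can a fixed plan come to the hindsight optimum? Second, could a server that watches all segments and reoptimizes after every impression promise more?

The usual online models do not answer them. If individual small impressions are independent, totals concentrate and forecast error largely disappears. If totals are arbitrarily correlated, the best ratio is $1-1/e$. Independent but uncertain totals lie between these cases.

### 1.3. Our Method and Contributions

We answer both questions for divisible impressions and expected concave payoffs. Such payoffs include budgeted revenue, contracted impressions delivered, and reach. In contributions (1)–(3), the supplies are independent with known finitely supported distributions.

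(1) We bound the entire distribution of a campaign's delivery. If a hindsight allocation gives the campaign a random amount $S$, a fixed slate plan gives it an amount with the same mean that is no riskier than an explicit random variable $S^\sharp$. One plan does this for all campaigns simultaneously (Theorems 1 and 2).

(2) We construct instances on which no real-time policy improves on $S^\sharp$ (Theorem 3). Consequently, for each payoff shape, fixed slates and unrestricted real-time policies have the same worst-case ratio.

(3) For budgeted revenue, we show that this ratio is exactly $1-e^{-\gamma}/2$ (Theorem 4). No other payoff shape in our model has a smaller ratio.

(4) For the ambiguity set of Shen et al., with relative half-widths at most $\rho$, we compare worst-case expected payoff with the worst-case expected hindsight optimum. The exact ratio is $1-\rho/(2+2\rho)$, and two sets of shares per segment suffice (Theorem 5).

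Optimality here concerns the worst case over instances. Feedback can still help on a particular instance. Our criteria are expectations, so we do not solve the chance-constrained program of Shen et al.

Section 2 discusses earlier work, and Section 3 gives the model. Sections 4 and 5 present the guarantee and its converse. Section 6 treats interval forecasts, Section 7 covers implementation, and Section 8 concludes. The e-companion at the end contains the proofs.

## 2. Literature Review

The first relevant stream designs delivery plans (Vee et al. 2010, Turner 2012, Hojjat et al. 2017, Shen et al. 2021). Its main concerns are compactness, representativeness, reach and robustness. We compare plans with the class of all real-time policies.

The second stream studies online allocation. Without forecasts, $1-1/e$ is optimal for matching (Karp et al. 1990), for budgeted allocation with small bids (Mehta et al. 2007), and for large display contracts with free disposal (Feldman et al. 2009). With independent small requests, ratios close to one are possible (Devanur et al. 2019). Dütting et al. (2026) determine the optimal ratio of classical online stochastic matching, in which individual requests are drawn from a known distribution.

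Two papers in this stream are closest to ours. Aouad and Ma (2022) study independent totals with adversarial interleaving. They obtain the ratio $1/2$ for edge-weighted matching without disposal, routing each type's arrivals by a list drawn in advance.

Tang et al. (2022) study fractional vertex-weighted matching with independent, nonidentical unit requests. They allocate each request according to the conditional expectation of the hindsight solution given its type. They prove a ratio of $0.718$ for this rule, identifying rare arrivals under a priority rule as its hard case. They also prove an upper bound of $3/4$ for all policies.

We use their conditional-expectation rule. We add a distributional bound for general concave payoffs, a closed form for the constant, and a treatment of totals that stay hidden during serving. We also prove a matching impossibility result for all policies. That result uses segments much larger than a campaign's budget, so it does not close the gap in their unit-request model.

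The third stream compares risks. Replacing dependent variables by independent ones underlies the correlation gap of Agrawal et al. (2012). Our Lemma 1 is the comonotone improvement theorem of Landsberger and Meilijson (1994). The reduction of interval ambiguity to endpoint distributions goes back to Madansky (1959). Our constant comes from the Dickman distribution, whose Poisson representation is classical (Arratia et al. 2003).

## 3. Model

### 3.1. Problem Definition

There are finite sets $\mathcal V$ of viewer segments and $\mathcal J$ of campaigns. Segment $v$ supplies $s_v\ge0$ divisible impressions. An *allocation* consists of amounts $x_{vj}\ge0$ with $\sum_jx_{vj}\le s_v$.

ASSUMPTION 1. *The supplies $s_v$ are independent. Each has a known distribution with finite support.*

Call $f:[0,\infty)\to[0,\infty)$ a *shape* if it is continuous, concave, nondecreasing, not identically zero, and satisfies $f(0)=0$.

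ASSUMPTION 2. *The publisher's payoff is a finite sum of terms $f(\sum_vw_vx_{vj})$. Each term has its own campaign $j$, shape $f$ and weights $w_v\ge0$.*

A zero weight represents an untargeted segment. Table 1 gives examples. Free disposal, where a campaign counts only its $D_j$ most valuable impressions, is also covered: use one capped term for each value threshold.

**Table 1** Payoff terms

| Concern | Term |
|---|---|
| Spot revenue with bids $e_{vj}$ and budget $B_j$ | $\min\{B_j,\sum_ve_{vj}x_{vj}\}$ |
| Contracted impressions delivered from target set $\mathcal V_j$ | $\min\{D_j,\sum_{v\in\mathcal V_j}x_{vj}\}$ |
| Expected reach among $N_v\ge2$ homogeneous users | $N_v[1-(1-1/N_v)^{x_{vj}}]$ |

### 3.2. Policies and Benchmark

Supply arrives in finitely many batches, each from one segment. The batch sizes and their order may depend arbitrarily on $\boldsymbol s$. A *real-time policy* allocates each batch irrevocably using the past. It may randomize and has unlimited computing power.

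A *slate plan* divides the impression count of each segment into consecutive intervals, called *tiers*. Each tier has fixed campaign shares. The server therefore needs only one counter per segment. The final allocation has the form $y_{vj}(s_v)$ and does not depend on arrival order. A proportional plan is a slate plan with one tier.

A *hindsight allocation* $X=(X_{vj})$ may depend on the whole vector $\boldsymbol s$. Let $\mathrm{OPT}(\boldsymbol s)$ be the largest payoff possible with hindsight.

The *worst-case ratio* of a policy class is the supremum of the numbers $c$ with the following property. For every instance under consideration, some policy in the class earns at least $c\,\mathbb E[\mathrm{OPT}]$ in expectation under every arrival process.

### 3.3. Dispersion of a Delivery

Write $Y\preceq Z$ if $\mathbb EY=\mathbb EZ$ and $\mathbb E(Y-\tau)_+\le\mathbb E(Z-\tau)_+$ for every $\tau$. This is the convex order. For nonnegative variables it implies $\mathbb Ef(Y)\ge\mathbb Ef(Z)$ for every shape $f$.

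Let $S\ge0$ be bounded, with quantile function $Q_S(u)=\inf\{x:\mathbb P(S\le x)\ge u\}$. Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $du/u$. Define the *dispersion* of $S$ by

$$S^\sharp=\sum_{u\in\Pi}u\,Q_S(u). \tag{1}$$

Then $\mathbb ES^\sharp=\mathbb ES$. If $S=1$, its dispersion has the Dickman distribution. This is the law of $V_1+V_1V_2+V_1V_2V_3+\cdots$ for independent uniform variables $V_i$ on $(0,1)$.

## 4. Performance of Slate Plans

We turn a hindsight allocation into a slate plan in two steps. The first removes knowledge of other segments. The second removes knowledge of the segment's own total.

### 4.1. Decoupling the Segments

Replacing $X_{vj}$ by $\mathbb E[X_{vj}\mid s_v]$ preserves feasibility and mean delivery. It loses the ability of one segment to compensate for another. The next theorem bounds the added risk.

THEOREM 1 **(Decoupling)**. *Let $X_1,\dots,X_n$ be bounded nonnegative random variables with arbitrary dependence, and let $S=\sum_vX_v$. If $\mathcal F_1,\dots,\mathcal F_n$ are independent $\sigma$-fields, then*

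$$\sum_v\mathbb E[X_v\mid\mathcal F_v]\ \preceq\ S^\sharp.$$

The right-hand side depends only on the law of $S$. It does not depend on the number of segments or on how the delivery is divided among them.

### 4.2. Serving Without Knowing the Total

The conditional expectation may decrease in $s_v$. A server cannot follow such a rule, because it cannot withdraw impressions when more arrive. This defect can be removed at no cost.

LEMMA 1 **(Comonotone Improvement, Landsberger and Meilijson (1994))**. *Let $s\ge0$ have finite support, and let $x_j(s)\ge0$ satisfy $\sum_jx_j(s)\le s$. There is a slate whose allocations satisfy $y_j(s)\preceq x_j(s)$ for every $j$. It can be found by a linear program of size polynomial in the numbers of campaigns and support points.*

THEOREM 2 **(Slate Guarantee)**. *Under Assumption 1, for every hindsight allocation $X$ there is a slate plan $y$ such that, for every campaign $j$ and all weights $w_v\ge0$,*

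$$\sum_vw_vy_{vj}(s_v)\ \preceq\ \Big(\sum_vw_vX_{vj}\Big)^\sharp.$$

*Moreover, $y_{vj}(s_v)\preceq X_{vj}$ for every $v$ and $j$.*

### 4.3. Evaluating the Guarantee

For a shape $f$, define

$$c(f)=\inf_S\frac{\mathbb Ef(S^\sharp)}{\mathbb Ef(S)}, \tag{2}$$

where $S$ ranges over bounded nonnegative variables with positive mean.

PROPOSITION 1 **(Worst Shape)**. *Every shape satisfies $c(f)\ge c^*:=1-e^{-\gamma}/2$. Equality holds for $f(x)=\min\{B,x\}$ with $B>0$.*

REMARK 1. One plan thus preserves at least a fraction $c^*$ of *each* spot campaign's expected revenue and *each* contract's expected fill rate. By the last assertion of Theorem 2, it loses none of the expected reach in Table 1. It also respects any fixed cap on $x_{vj}$ that the hindsight allocation always respects.

## 5. Optimality Among Real-Time Policies

We next arrange campaigns as the leaves of a tree and place a segment at every node. Broadly targeted segments arrive first. When a segment arrives, all campaigns below it have the same prospects, and an equal split is the best that a policy can do. Hindsight instead directs the segment to the campaigns whose narrower sources will fail.

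THEOREM 3 **(Matching Instances)**. *Fix a shape $f$, a bounded variable $S\ge0$ and $\eta>0$. There is an instance with $m$ campaigns, each with payoff $f$ of its number of targeted impressions, such that*

$$\mathbb E[\mathrm{OPT}]\ge m\,\big(\mathbb Ef(S)-\eta\big),$$

*while every real-time policy has expected payoff at most*

$$m\,\big(\mathbb Ef(S^\sharp)+\eta\big).$$

*The supplies are independent and take at most two values each. Each segment arrives in one batch, in a fixed order known to the policy.*

Combining the guarantee with these instances gives our main result.

THEOREM 4 **(Exact Price of Real Time)**. *Let Assumptions 1 and 2 hold.*

*(a) Fix a shape $f$. Over instances whose shapes are all positive multiples of $f$, slate plans and real-time policies both have worst-case ratio $c(f)$.*

*(b) Over budgeted revenue instances, and also over all instances, both have worst-case ratio*

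$$1-\frac{e^{-\gamma}}2=0.7192\ldots.$$

*The upper bound in (b) already holds with equal budgets and bids in $\{0,1\}$.*

REMARK 2. Suppose instead that each segment arrives in one batch and reveals an independent random type, one of finitely many, that specifies both its size and its bids. Apply Theorem 1 with $\mathcal F_v$ generated by the type. Together with Theorem 3, this shows that $c^*$ is also the exact ratio for divisible budgeted allocation with independent, nonidentical items.

## 6. Interval Forecasts

When forecasts are accurate, most supply is certain, and the guarantee improves. Suppose $s_v\in[L_v,U_v]$, where $L_v\ge(1-\delta)U_v$ and $0<\delta\le1$. Split a hindsight allocation as

$$X^0_{vj}=\frac{L_v}{s_v}X_{vj},\qquad X^1_{vj}=X_{vj}-X^0_{vj},$$

with both parts zero if $s_v=0$. Consider the rule

$$x_{vj}(s_v)=\mathbb E[X^0_{vj}]+\mathbb E[X^1_{vj}\mid s_v]. \tag{3}$$

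Summed over campaigns, its first term uses at most $L_v$ impressions and its second at most $s_v-L_v$.

PROPOSITION 2 **(Narrow Supports)**. *Under Assumptions 1 and 2 and these interval bounds, some slate plan earns at least $(1-\delta e^{-\gamma}/2)\,\mathbb E[\mathrm{OPT}]$ in expectation.*

We now replace Assumption 1 by the ambiguity set of Shen et al. Let $\mathcal D$ contain all laws under which the supplies are independent and each $s_v$ is symmetric on

$$[L_v,U_v]=[\mu_v-\hat s_v,\ \mu_v+\hat s_v].$$

The *robust value* of a policy is the infimum of its expected payoff over $\mathcal D$ and all arrival processes. The corresponding benchmark is

$$Z^*=\inf_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[\mathrm{OPT}].$$

THEOREM 5 **(Exact Robust Ratio)**. *Let Assumption 2 hold, and suppose $\hat s_v\le\rho\mu_v$ for all $v$, where $0<\rho\le1$. Some slate plan with at most two tiers per segment has robust value at least*

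$$\Big(1-\frac{\rho}{2(1+\rho)}\Big)Z^*.$$

*For every such $\rho$, real-time policies cannot guarantee a larger factor over all instances, even for budgeted revenue with equal budgets and bids in $\{0,1\}$.*

The first tier consists of the $L_v$ certain impressions, and the second contains the rest. The factor is about $0.976$ for errors of $5\%$ and $0.885$ for errors of $30\%$. It is never below $3/4$.

REMARK 3. Theorem 5 also accommodates exclusivity between ads on a page. Take a page view as the unit of supply and allocate it among permitted page layouts. Each campaign's delivery is a nonnegative linear function of these allocations, which is all that the proof uses. The plan then serves only permitted layouts.

## 7. Ad Serving Implementation

The conditional expectations can be estimated by simulation. For each segment and each of its support points, draw $N$ independent scenarios for the other segments. Solve their hindsight problems and average the allocations of the given segment. For Theorem 5, use the law that makes the two endpoints of each interval equally likely. With piecewise linear shapes, each hindsight problem is a linear program.

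PROPOSITION 3 **(Sampling and Rounding)**.

*(a) With these estimates, the guarantees in Theorem 4(b), Proposition 2 and Theorem 5 hold in expectation over the samples after multiplication by $1-1/(2\sqrt N)$.*

*(b) Consider budgeted revenue with integer supplies and tier boundaries, and with $e_{vj}\le\eta B_j$ for some $\eta\le1$. Assigning each impression independently according to its tier's shares retains at least a fraction $1-\sqrt\eta/2$ of the plan's expected revenue.*

For piecewise linear shapes and explicitly listed supports, a plan within a factor $1-\varepsilon$ of these guarantees can therefore be computed in randomized polynomial time. It needs $O(\varepsilon^{-2})$ hindsight solutions per support point.

## 8. Conclusions

With independent segment totals and concave payoffs, separating planning from serving costs nothing in worst-case ratio. For known distributions and budgeted revenue, that ratio is $1-e^{-\gamma}/2$. For symmetric interval forecasts and worst-case expectations, it is $1-\rho/(2+2\rho)$.

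One case remains unresolved here. For known distributions on narrow intervals, Proposition 2 and the instances of Theorem 5 place the worst-case relative loss between $\delta/4$ and $\delta e^{-\gamma}/2$. We have determined it only at $\delta=1$.

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Oper. Res.* 60(1):150–162.

Aouad A, Ma W (2022) A nonparametric framework for online stochastic matching with correlated arrivals. arXiv:2208.02229.

Arratia R, Barbour AD, Tavaré S (2003) *Logarithmic Combinatorial Structures: A Probabilistic Approach* (European Mathematical Society).

Devanur NR, Jain K, Sivan B, Wilkens CA (2019) Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM* 66(1).

Dütting P, Feldman M, Molina M (2026) Optimal online stochastic matching. arXiv:2610.19866.

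Feldman J, Korula N, Mirrokni V, Muthukrishnan S, Pál M (2009) Online ad assignment with free disposal. *Proc. WINE*.

Hojjat A, Turner J, Cetintas S, Yang J (2017) A unified framework for the scheduling of guaranteed targeted display advertising under reach and frequency requirements. *Oper. Res.* 65(2):289–313.

Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. STOC*.

Landsberger M, Meilijson I (1994) Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Ann. Oper. Res.* 52:97–106.

Last G, Penrose M (2018) *Lectures on the Poisson Process* (Cambridge University Press).

Madansky A (1959) Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.* 30(3):743–746.

Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *J. ACM* 54(5).

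Shen H, Li Y, Chen Y, Pan K (2021) Integrated ad delivery planning for targeted display advertising. *Oper. Res.* 69(5).

Tang ZG, Wu H, Wu J (2022) (Fractional) online stochastic matching via fine-grained offline statistics. *Proc. STOC*. arXiv:2204.06851.

Turner J (2012) The planning of guaranteed targeted display advertising. *Oper. Res.* 60(1):18–33.

Vee E, Vassilvitskii S, Shanmugasundaram J (2010) Optimal online assignment with forecasts. *Proc. 11th ACM Conf. Electronic Commerce*, 109–118.

---

# E-Companion: Proofs

## EC.1. Standard Facts

**(F1)** The convex order is transitive and is preserved by nonnegative weighted sums of independent variables. Also, $\mathbb E[X\mid\mathcal F]\preceq X$.

**(F2)** Bounded random variables satisfy the rearrangement inequality $\mathbb E[SM]\le\int_0^1Q_S(u)Q_M(u)\,du$.

**(F3)** A Poisson process $\Pi$ with atomless $\sigma$-finite intensity $\nu$ satisfies the Mecke equation

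$$\mathbb E\sum_{t\in\Pi}h(t,\Pi)=\int\mathbb E\,h(t,\Pi\cup\{t\})\,\nu(dt)$$

for measurable $h\ge0$. Measurable images and independent superpositions of Poisson processes are Poisson (Last and Penrose 2018).

**(F4)** Every shape has a representation

$$f(x)=bx+\int_{(0,\infty)}\min\{B,x\}\,\nu_f(dB)$$

with $b\ge0$ and a nonnegative measure $\nu_f$. Here $b$ is the limiting slope and $\nu_f=-f''$.

## EC.2. Proof of Theorem 1

Put $Y_v=\mathbb E[X_v\mid\mathcal F_v]$ and $Y=\sum_vY_v$. The $Y_v$ are independent, and $\mathbb EY=\mathbb ES=\mathbb ES^\sharp$. Fix a threshold $\tau$ and define

$$\psi_v(z)=\mathbb P\Big(z+\sum_{v'\ne v}Y_{v'}>\tau\Big),\qquad M=\max_v\psi_v(Y_v).$$

Each $\psi_v$ is nondecreasing.

**Step 1: An upper bound for $Y$.** Independence, the $\mathcal F_v$-measurability of $Y_v$, and (F2) give

$$\mathbb E[Y\mathbf 1_{Y>\tau}]=\sum_v\mathbb E[Y_v\psi_v(Y_v)]=\sum_v\mathbb E[X_v\psi_v(Y_v)]\le\mathbb E[SM]\le\int_0^1Q_SQ_M\,du. \tag{EC.1}$$

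**Step 2: A coupling with $S^\sharp$.** On a new probability space, take independent Poisson processes $\Pi_v$ on $(0,1)$, each with intensity $dt/t$. The largest point $T_v$ of $\Pi_v$ is uniform, since

$$\mathbb P(T_v\le t)=\exp\Big(-\int_t^1\frac{dr}r\Big)=t.$$

Hence $Y'=\sum_vQ_{Y_v}(T_v)$ has the law of $Y$. Let $A=\{Y'>\tau\}$.

Fix $\eta>0$. Give a point $t$ of $\Pi_v$ the *score*

$$h_v(t)=\psi_v(Q_{Y_v}(t))+\eta t.$$

Each $h_v$ is strictly increasing. The largest score is therefore $H=\max_vh_v(T_v)$, and its distribution function $F$ is continuous. Also $Q_H\ge Q_M$, because $H$ dominates a copy of $M$.

Define the *rank* of the point by $r_v(t)=F(h_v(t))$. For $0<u<1$, no point has rank above $u$ exactly when $F(H)\le u$. This event has probability $u$. The intensity of points with rank above $u$ is thus $-\ln u$. By (F3), the positive ranks form a Poisson process with intensity $du/u$. Consequently,

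$$Z=\sum_v\ \sum_{t\in\Pi_v:\ r_v(t)>0}r_v(t)\,Q_S(r_v(t))$$

has the law of $S^\sharp$.

**Step 3: A lower bound for $Z$.** Adding a point $t$ to $\Pi_v$ changes $T_v$ to $\max\{T_v,t\}\ge t$ and leaves the other processes unchanged. If $r_v(t)>0$, the probability of $A$ after this addition is at least

$$\psi_v(Q_{Y_v}(t))=h_v(t)-\eta\ge Q_H(r_v(t))-\eta\ge Q_M(r_v(t))-\eta.$$

The first inequality uses $Q_H(F(x))\le x$. Apply the Mecke equation to each $\Pi_v$ and change variables to ranks:

$$\mathbb E[Z\mathbf 1_A]\ge\int_0^1uQ_S(u)\big(Q_M(u)-\eta\big)\frac{du}u\ge\mathbb E[Y\mathbf 1_{Y>\tau}]-\eta\,\mathbb ES.$$

The last step is (EC.1). Since $\mathbb P(A)=\mathbb P(Y>\tau)$,

$$\mathbb E(S^\sharp-\tau)_+\ge\mathbb E[(Z-\tau)\mathbf 1_A]\ge\mathbb E(Y-\tau)_+-\eta\,\mathbb ES.$$

Let $\eta\downarrow0$. ∎

## EC.3. Proofs of Lemma 1 and Theorem 2

**Lemma 1.** Add a dummy campaign for unused supply, so that $\sum_jx_j(s)=s$. Let the support points be $\sigma_1<\dots<\sigma_K$, with probabilities $\pi_k>0$.

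Consider all nonnegative rules $y$ with $\sum_jy_j(s)=s$ and $y_j(s)\preceq x_j(s)$ for every $j$. This set is nonempty and compact. Choose a member that minimizes $\sum_j\mathbb E[y_j(s)^2]$.

Suppose $y_j(\sigma_k)>y_j(\sigma_l)$ for some $k<l$. Since the total increases, another campaign $i$ has $y_i(\sigma_k)<y_i(\sigma_l)$. Move $\varepsilon/\pi_k$ from $j$ to $i$ in state $k$, and move $\varepsilon/\pi_l$ from $i$ to $j$ in state $l$. For small $\varepsilon>0$, both allocations stay nonnegative and undergo strict mean-preserving contractions. This contradicts minimality, so every $y_j$ is nondecreasing.

Set $\sigma_0=0$ and $y_j(0)=0$. On each nonempty tier $(\sigma_{k-1},\sigma_k]$, give campaign $j$ the share

$$\frac{y_j(\sigma_k)-y_j(\sigma_{k-1})}{\sigma_k-\sigma_{k-1}}.$$

These shares are nonnegative, sum to one, and implement $y$.

For nondecreasing $y_j$, the quantile characterization of the convex order says that $y_j(s)\preceq x_j(s)$ is equivalent to

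$$\sum_{k\le l}\pi_ky_j(\sigma_k)\ge\int_0^{\pi_1+\dots+\pi_l}Q_{x_j(s)}(u)\,du,\qquad l=1,\dots,K,$$

with equality at $l=K$. All the requirements on $y$ are therefore linear. ∎

**Theorem 2.** For each segment, apply Lemma 1 to $x_{vj}(s_v)=\mathbb E[X_{vj}\mid s_v]$. Then $y_{vj}(s_v)\preceq x_{vj}(s_v)\preceq X_{vj}$. By independence, (F1) and Theorem 1,

$$\sum_vw_vy_{vj}(s_v)\preceq\sum_v\mathbb E[w_vX_{vj}\mid s_v]\preceq\Big(\sum_vw_vX_{vj}\Big)^\sharp.\qquad∎$$

## EC.4. Proof of Proposition 1

For $a\in[0,1]$, let $W_a$ be the sum of the points of $\Pi$ above $a$.

**Step 1: The constant.** The largest point $V$ of $\Pi$ is uniform. Dividing the other points by $V$ gives an independent copy of $\Pi$. Thus $W_0$ has the law of $V(1+W_0')$, where $W_0'$ is a copy of $W_0$ independent of $V$. It follows that

$$\mathbb P(W_0\le x)=\beta x\quad(0\le x\le1),\qquad\text{where }\beta=\mathbb E\frac1{1+W_0}.$$

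Hence $\lambda\,\mathbb Ee^{-\lambda W_0}\to\beta$ as $\lambda\to\infty$. On the other hand,

$$\mathbb Ee^{-\lambda W_0}=\exp\Big(-\int_0^\lambda\frac{1-e^{-t}}t\,dt\Big)=\exp\big(-\ln\lambda-\gamma+o(1)\big).$$

So $\beta=e^{-\gamma}$, and

$$\mathbb E\min\{1,W_0\}=\int_0^1(1-\beta x)\,dx=c^*. \tag{EC.2}$$

**Step 2: Truncated sums.** List the points above $a$ in decreasing order and telescope $\min\{1,W_a\}$ over them. The Mecke equation gives

$$\mathbb E\min\{1,W_a\}=\int_a^1\mathbb E\big[\min\{1,W_u+u\}-\min\{1,W_u\}\big]\frac{du}u=\int_a^1p(u)\,du.$$

Here $p(u)=\mathbb P(W_u+uV'\le1)$, with $V'$ uniform and independent of $\Pi$.

The largest point of $\Pi$ in $(0,u]$ is uniform on that interval and independent of $W_u$. Therefore $W_u+uV'$ has the law of the sum of all points above $u$ together with the next point. That sum is pathwise nonincreasing in $u$, so $p$ is nondecreasing. The average of $p$ over $[a,1]$ is at least its average over $[0,1]$. By (EC.2),

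$$\mathbb E\min\{1,W_a\}\ge c^*(1-a). \tag{EC.3}$$

**Step 3: General deliveries.** Put $a(\tau)=\mathbb P(S\le\tau)$. Since $Q_S(u)>\tau$ exactly when $u>a(\tau)$, we have $S^\sharp\ge\int_0^1W_{a(\tau)}\,d\tau$. Jensen's inequality and (EC.3) give

$$\mathbb E\min\{1,S^\sharp\}\ge c^*\int_0^1(1-a(\tau))\,d\tau=c^*\,\mathbb E\min\{1,S\}.$$

Scaling gives the same inequality for every cap $B$. By (F4) and $\mathbb ES^\sharp=\mathbb ES$, it holds for every shape. For $f(x)=\min\{B,x\}$, the constant variable $S=B$ gives equality by (EC.2). ∎

## EC.5. Proofs of Theorems 3 and 4

**The instance.** Fix integers $K$ and $n$. Take a complete $n$-ary tree with levels $1,\dots,K$, the root being at level $1$. Its $m=n^{K-1}$ leaves are the campaigns. Every node, including each leaf, is also a segment, targeted by exactly the leaves in its subtree. Put

$$q_i=Q_S(i/K),\qquad g_i=\frac iK\,q_i,\qquad\bar q=Q_S(1).$$

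Each level-$i$ node is independently *active* with probability $1/i$. An active node supplies $g_i$ times the number of leaves in its subtree. An inactive node supplies nothing. Segments arrive level by level, starting at the root.

**The hindsight optimum.** Consider the deepest active node on the path from the root to a given leaf. It exists because the root is always active. It lies at level $i$ with probability

$$\frac1i\prod_{l=i+1}^K\Big(1-\frac1l\Big)=\frac1K.$$

Let the leaf request $q_i$ impressions from this node. If all requests were met, its expected payoff would be $K^{-1}\sum_if(q_i)$.

An active level-$K$ node meets its request exactly. At an active node of level $i<K$, the fraction of leaves making a request is an average of $n$ independent variables in $[0,1]$, one for each child. Their mean is $i/K$. The expected excess of this fraction over $i/K$ is at most $1/\sqrt n$.

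Scale requests down wherever they exceed supply. The expected unmet request, averaged over leaves, is at most $K\bar q/\sqrt n$. A shape is subadditive and concave, so

$$\frac{\mathbb E[\mathrm{OPT}]}m\ge\frac1K\sum_{i=1}^Kf(q_i)-f\Big(\frac{K\bar q}{\sqrt n}\Big). \tag{EC.4}$$

**Real-time policies.** Let $b_i$ be independent Bernoulli variables with means $1/i$. Define

$$f_K=f,\qquad f_{i-1}(x)=\mathbb Ef_i(x+g_ib_i).$$

All these functions are concave and nondecreasing.

Fix any policy. For a level-$i$ node $v$, let $z_v$ be the average delivery to its leaves just after level $i$ has been served. Let $A_i$ be the average of $f_i(z_v)$ over level $i$. Then $A_K$ is the final payoff divided by $m$.

For a child $v'$ of $v$, let $z^-_{v'}$ be the average delivery to its leaves at that same moment. These numbers average to $z_v$. Among the segments of level $i+1$, only $v'$ can serve those leaves. Hence

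$$z_{v'}\le z^-_{v'}+g_{i+1}\mathbf 1\{v'\text{ is active}\}.$$

The activity of $v'$ is independent of $z^-_{v'}$. Therefore $\mathbb Ef_{i+1}(z_{v'})\le\mathbb Ef_i(z^-_{v'})$. Averaging over children and using the concavity of $f_i$ gives $\mathbb EA_{i+1}\le\mathbb EA_i$. Also $\mathbb EA_1\le f_0(0)$. Thus

$$\frac{\mathbb E[\text{payoff}]}m\le\mathbb Ef(G_K),\qquad\text{where }G_K=\sum_{i=1}^Kg_ib_i. \tag{EC.5}$$

**The limit.** For $\lambda>0$,

$$\ln\mathbb Ee^{-\lambda G_K}=\sum_{i=1}^K\ln\Big(1-\frac{1-e^{-\lambda g_i}}i\Big)\longrightarrow-\int_0^1\big(1-e^{-\lambda uQ_S(u)}\big)\frac{du}u.$$

Indeed, each fraction inside the logarithm is at most $\lambda\bar q/K$. The sum of these fractions is a Riemann sum for a bounded, almost everywhere continuous function.

The limit is the logarithm of the Laplace transform of $S^\sharp$, so $G_K$ converges to $S^\sharp$ in law. Moreover, $\mathbb EG_K\le\bar q$ and $\operatorname{Var}G_K\le\bar q^2$. Since $f$ is continuous and grows at most linearly, $\mathbb Ef(G_K)\to\mathbb Ef(S^\sharp)$. Also $K^{-1}\sum_if(q_i)\to\mathbb Ef(S)$.

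Choose $K$ large, and then $n$ large, in (EC.4) and (EC.5). This proves Theorem 3. ∎

**Theorem 4.** Apply Theorem 2 to an optimal hindsight allocation. Each term with shape $f$ retains at least the fraction $c(f)$ of its expectation. Conversely, Theorem 3 bounds the ratio of real-time policies by every quotient in (2). Slate plans are real-time policies, so (a) follows.

Proposition 1 gives the guarantee in (b). Theorem 3 with $f(x)=\min\{1,x\}$ and $S=1$ gives the matching bound. ∎

## EC.6. Proofs of Proposition 2 and Theorem 5

**A decomposition.** Fix a payoff term and put $S=\sum_vw_vX_{vj}$. Since $X^1_{vj}\le\delta X_{vj}$, the variables

$$\Xi_v=\frac{w_vX^1_{vj}}\delta\quad(v\in\mathcal V),\qquad\Xi_0=S-\sum_{v\in\mathcal V}\Xi_v$$

are nonnegative and sum to $S$. Rule (3) satisfies

$$\sum_vw_vx_{vj}(s_v)=(1-\delta)\,\mathbb ES+\delta Y,\qquad\text{where }Y=\mathbb E\Xi_0+\sum_v\mathbb E[\Xi_v\mid s_v].$$

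The variable $Y$ has the form in Theorem 1, with a trivial $\sigma$-field for index $0$. By concavity and Jensen's inequality,

$$\mathbb Ef\Big(\sum_vw_vx_{vj}(s_v)\Big)\ge(1-\delta)\,\mathbb Ef(S)+\delta\,\mathbb Ef(Y). \tag{EC.6}$$

**Proposition 2.** Take $X$ optimal. Theorem 1 and Proposition 1 give $\mathbb Ef(Y)\ge c^*\mathbb Ef(S)$. Substitute this in (EC.6) and sum over terms. By Lemma 1 and (F1), rule (3) can be converted into a slate plan without lowering the expected payoff. ∎

For Theorem 5 we need a stronger bound for fair signs.

LEMMA EC.1. *In Theorem 1, suppose each $\mathcal F_v$ is trivial or is generated by a fair sign $\epsilon_v\in\{-1,1\}$. Then $Y=\sum_v\mathbb E[X_v\mid\mathcal F_v]$ satisfies $\mathbb Ef(Y)\ge\frac34\mathbb Ef(S)$ for every shape $f$.*

*Proof.* By (F4) and scaling, it suffices to treat $f(x)=\min\{1,x\}$. Dividing every $X_v$ by $\max\{1,S\}$ preserves $f(S)$ and can only decrease $Y$. We may therefore assume $S\le1$. Since $\mathbb EY=\mathbb ES$, we must show that $\mathbb E(Y-1)_+\le\mathbb ES/4$.

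Let $A=\{Y>1\}$ and $\theta=\mathbb P(A)$. After reversing signs if necessary, write

$$\mathbb P(A\mid\mathcal F_v)=\theta+d_v\epsilon_v,\qquad0\le d_v\le\theta.$$

For a trivial field the second term is zero. Put $R=\max\{0,\max_vd_v\epsilon_v\}$. Then

$$\mathbb E(Y-1)_+=\sum_v\mathbb E[X_v\,\mathbb P(A\mid\mathcal F_v)]-\theta\le\mathbb E[S(\theta+R)]-\theta\le\frac{\mathbb ES}4+\mathbb E\big(\theta+R-\tfrac14\big)_+-\theta.$$

It remains to bound the last expectation by $\theta$.

If $\theta\le1/4$, then $R\le1/4$, and the bound holds pointwise.

If $\theta>1/4$, the expectation equals $\theta+\mathbb ER-1/4$. Order the signs so that $d_1\ge d_2\ge\cdots$. The first positive sign determines $R$, so

$$\mathbb ER=\sum_k2^{-k}d_k=\mathbb E\Big[\mathbf 1_A\sum_k2^{-k}\epsilon_k\Big]\le\mathbb E\Big(\sum_k2^{-k}\epsilon_k\Big)_+\le\frac14.$$

For the last step, a nonempty finite sum $\sum_k2^{-k}\epsilon_k$ is positive exactly when $\epsilon_1=1$, and its conditional mean is then $1/2$. ∎

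**Theorem 5: The guarantee.** Let $\mathbb P^\circ\in\mathcal D$ make each $s_v$ equal to $L_v$ or $U_v$ with equal probability. Every concave function of $\boldsymbol s$ has its smallest expectation over $\mathcal D$ at $\mathbb P^\circ$. To see this, bound the function below by its chord in one coordinate at a time, using independence and $\mathbb Es_v=(L_v+U_v)/2$.

The function $\mathrm{OPT}$ is concave, because convex combinations of feasible allocations are feasible for the combined supplies. Hence $Z^*=\mathbb E_{\mathbb P^\circ}[\mathrm{OPT}]$.

Take an optimal hindsight allocation $X$, and compute expectations under $\mathbb P^\circ$. Discard segments with $U_v=0$. From the first $L_v$ impressions of segment $v$, give campaign $j$ the amount $\mathbb E[X^0_{vj}]$. Of every later impression, give it the share

$$\mathbb E[X_{vj}\mid s_v=U_v]/U_v.$$

This is a feasible two-tier plan, and it agrees with (3) at both endpoints. Its allocations are affine on $[L_v,U_v]$, so its payoff is concave in $\boldsymbol s$. Its robust value is therefore its expected payoff under $\mathbb P^\circ$.

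We may take $\delta=2\rho/(1+\rho)$. By (EC.6) and Lemma EC.1, the robust value is at least $(1-\delta/4)Z^*$, as claimed.

**Theorem 5: The converse.** Take $m$ campaigns with budgets $1+\rho$ and unit bids on their targeted segments. Each has a private segment with mean $1$ and half-width $\rho$. There are also $m$ shared segments targeted by everyone, each with mean $\rho$ and half-width $\rho^2$. Use the law $\mathbb P^\circ$, and let the shared segments arrive first.

Suppose a policy gives campaign $j$ the shared amount $z_j$. This amount is independent of the private supply. The campaign's expected revenue is at most

$$\tfrac12(1+\rho)+\tfrac12(1-\rho+\mathbb Ez_j)=1+\tfrac12\mathbb Ez_j.$$

Since $\sum_j\mathbb Ez_j\le m\rho$, the policy's robust value is at most $m(1+\rho/2)$.

With hindsight, each campaign whose private supply is low needs $2\rho$ shared impressions. Total need and total shared supply both have mean $m\rho$ and variance $O(m)$. Thus $Z^*\ge m(1+\rho)-O(\sqrt m)$. Letting $m\to\infty$ bounds the ratio by

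$$\frac{1+\rho/2}{1+\rho}=1-\frac{\rho}{2(1+\rho)}.\qquad∎$$

## EC.7. Proof of Proposition 3

Let $W$ be a sum of independent variables in $[0,\eta B]$, where $\eta\le1$, and let $x=\mathbb EW$. We claim that

$$\mathbb E\min\{B,W\}\ge(1-\sqrt\eta/2)\min\{B,x\}. \tag{EC.7}$$

Normalize $B=1$. If $x>1$, replace $W$ by $W/x$. We may thus assume $x\le1$. Put $d=1-x$. Since $\operatorname{Var}W\le\eta x$,

$$\mathbb E(W-1)_+=\frac{\mathbb E|W-1|-d}2\le\frac{\sqrt{\eta x+d^2}-d}2\le\frac{x\sqrt\eta}2.$$

The last inequality is equivalent to $\eta xd\le2xd\sqrt\eta$. This proves (EC.7).

**(a)** Sampling preserves feasibility and expected deliveries. By (F4), it suffices to consider a term with cap $B$ and hindsight delivery $S$. For the analysis, divide the hindsight allocation by $\max\{1,S/B\}$. This preserves the term's hindsight payoff and can only decrease its sampled delivery.

All the rules in question have the form (3), with $L_v=0$ and $\delta=1$ for Theorem 4(b). Given $s_v$, rule (3) is a linear combination of the quantities $\mathbb E[X_{vj}\mid s_v=\sigma]$ with coefficients in $[0,1]$. Given $\boldsymbol s$, the sampled delivery is therefore a sum of independent variables in $[0,B/N]$. Its mean is the delivery under the exact rule for the scaled allocation.

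Apply (EC.7) with $\eta=1/N$, followed by the guarantee for the exact rule. That guarantee was proved term by term and holds for any hindsight allocation.

Applying Lemma 1 to a sampled rule cannot lower its expected payoff. A sampled two-tier plan still has its worst-case expectation at $\mathbb P^\circ$. This proves (a).

**(b)** Condition on $\boldsymbol s$ and apply (EC.7) to the sum of the bids on the impressions assigned to each campaign. ∎
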